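\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\E{{\mathbb E}}
\newcommand\PP{{\mathbb P}}
\newcommand\cR{{\mathcal R}}
\newcommand\cE{{\mathcal E}}
\newcommand\cA{{\mathcal A}}
\newcommand\U{{\mathsf U}}
\newcommand\one{{\mathbf 1}}
\newcommand\dTV{d_{\rm TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\title{Asymptotic Uniformity of Sample Fr\'echet Means\\ of Dense Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $np$ is not an integer and $n\lfloor np\rfloor$ is even. For the Frobenius distance between graph Laplacians, every $\lfloor np\rfloor$-regular graph is then a Fr\'echet mean of $G_{n,p}$. For $p$ bounded away from $0$ and $1$, we show that a large sample selects among these graphs asymptotically uniformly. We determine, up to $o(1)$ and for every sample size $N$, the total variation distance between the sample Fr\'echet mean (with ties broken uniformly) and the uniform random regular graph. It falls from $1$ to $0$ at $N\sim 2p(1-p)n\log n/\langle np\rangle^2$, where $\langle np\rangle$ is the distance from $np$ to the nearest integer. For sufficiently large samples, the same uniform limit holds for every nondegenerate exchangeable random graph with edge probability $p$. Both results rest on a universality theorem: when $m/n$ is bounded away from $0$ and $1$, the cheapest $m$-regular spanning subgraph of the complete graph with i.i.d.\ costs is asymptotically uniform in total variation, provided the quantile function of the costs is locally affine up to an error $o(n^{-1/2})$.

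\bigskip
\noindent{\it Keywords:} sample Fr\'echet mean; Frobenius metric; random regular graph; random optimization; total variation distance

\noindent{\it AMS 2020 Subject Classification}: Primary 05C80, 60C05; secondary 62R20, 90C27
\end{abstract}

\section{Introduction}

A probability measure $\mu$ on a metric space $(\mathcal X,d)$ has no expectation in general. The substitute proposed by Fr\'echet \cite{Frechet} is the set of points at which
\[
f_\mu(x)=\int_{\mathcal X}d^2(x,y)\,{\rm d}\mu(y)
\]
is smallest, called the {\em Fr\'echet mean set}. When $\mu$ is the empirical measure of $N$ independent observations, these points are the {\em sample Fr\'echet means}. Under mild conditions they approach the population set as $N\to\infty$, but they need not fill it out \cite{EJ,BJ}. If the population set is large, consistency therefore says little about the object that is actually computed from data.

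This matters in the statistics of networks \cite{Ginestet,LOW,ZM}, where one hopes that a mean graph will resemble the observations. Meyer \cite{Meyer} showed that the Hamming distance does not achieve this. For independent edges, the population mean and the large-sample mean are obtained by rounding the edge probabilities. Feng, Tang and Hu \cite{FTH} turned instead to the Frobenius distance between Laplacians. They proved that the Fr\'echet means of the Erd\H{o}s-R\'enyi graph $G_{n,p}$ are quasi-regular, and they found the limit laws of the distance from $G_{n,p}$ to a fixed mean. Their asymptotic analysis concerns the case where $np$ is not an integer and $n\lfloor np\rfloor$ is even. In that case the mean set consists of {\em all} $\lfloor np\rfloor$-regular graphs, including circulant graphs and many others that look nothing like $G_{n,p}$. Whether the mean of a sample is a typical graph thus depends on how the sample selects from this set.

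We answer this question in the same case, for $p$ bounded away from $0$ and $1$: the selection is asymptotically uniform, in total variation. For Erd\H{o}s-R\'enyi samples, with ties broken uniformly, Theorem \ref{Thm:ER} gives the distance to the uniform law up to $o(1)$ at every sample size. This distance has a sharp threshold with an explicit profile. Above the threshold, every limit law for dense random regular graphs holds for the sample mean. Theorem \ref{Thm:exch} shows that the same limit arises, for large enough samples, from every exchangeable model that satisfies a mild nondegeneracy condition. The mean of many dense geometric graphs, or of many block models with random labels, is therefore again close to a uniform random regular graph. In the limit it retains the edge density of the model and nothing else.

We first reduce the problem to finding the cheapest $m$-factor ($m$-regular spanning subgraph) of a complete graph with random costs. Much is known about the optimal {\em value} of such problems when $m$ is bounded \cite{Aldous,Frieze,Wastlund}, and about their positive temperature versions \cite{DT}. Here we need the law of the optimal {\em graph}. Symmetry makes it uniform when $m=1$, but in general only within each isomorphism class. Our main technical result, Theorem \ref{Thm:factor}, shows that it is asymptotically uniform when $m/n$ is bounded away from $0$ and $1$. It applies to smooth cost distributions and to sufficiently fine lattice approximations of them. To our knowledge this is new even for Gaussian costs.

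The proof reveals a fraction $o(n^{-1/2})$ of the vertex pairs, chosen so that the rest of the optimum is conditionally uniform apart from an event of small probability. It then shows that the revealed pairs cannot be detected. Several ingredients are borrowed. Bounding reduced costs through the diameter of an alternating digraph is an idea used by Frieze and Sorkin \cite{FS} for the assignment problem. Second moment arguments for planted spanning subgraphs appear in \cite{Janson,AALRS}, and for regular graphs in \cite{IMSZ}. In those works the planted subgraph has an explicit law, whereas ours is the output of an optimization problem. Our counting estimate follows the Fourier method of McKay and Wormald \cite{MW}, with the centering of Barvinok and Hartigan \cite{BH}.

We use the following notation. The symbols $\lfloor x\rfloor$, $\{x\}$ and $\langle x\rangle$ stand for the integer part of $x$, its fractional part, and its distance to the nearest integer. We write $\Phi$ for the standard normal distribution function and $\overline\Phi=1-\Phi$. In the total variation distance $\dTV$, a random object stands for its law. A number $\varepsilon\in(0,1/2)$ is fixed throughout. The positive constants $c,C$ depend only on $\varepsilon$ and may change from line to line. Limits are taken as $n\to\infty$ unless stated otherwise, and $n$ is always assumed to be large.

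Section 2 gives a deterministic criterion for the sample means to be regular. Section 3 computes the probability of this event for Erd\H{o}s-R\'enyi samples. Section 4 states and proves the three main theorems.

\section{Sample Fr\'echet mean set for random graphs}

Let $\cE$ be the set of unordered pairs from $[n]=\{1,\dots,n\}$. We identify a simple graph $G$ on $[n]$ with a subset of $\cE$ and with its indicator vector $a=(a_e)_{e\in\cE}$, and we denote its degrees by $D_1,\dots,D_n$. In terms of these, the Frobenius distance between the Laplacians of two graphs is given by
\begin{equation}\label{dF}
d_{\rm F}^2(G,G')=\sum_{i=1}^n(D_i-D_i')^2+2\sum_{e\in\cE}(a_e-a_e')^2 .
\end{equation}
Our standing condition on $p=p(n)$ is
\begin{equation}\label{condA}
\varepsilon\le p\le 1-\varepsilon,\qquad np\notin\mathbb Z,\qquad nm\text{ is even, where }m=\lfloor np\rfloor. \tag{A}
\end{equation}
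Let $\cR$ be the set of $m$-regular graphs on $[n]$, and let $\U$ be the uniform law on $\cR$.

Given graphs $G_1,\dots,G_N$, the sample Fr\'echet means are the minimizers of
\[
f_N(G)=\frac1N\sum_{k=1}^Nd_{\rm F}^2(G,G_k)
\]
over all simple graphs on $[n]$. We write $\widehat G_N$ for one of them chosen uniformly at random. Let $\bar a_e$ be the fraction of the graphs $G_k$ that contain $e$, and put
\[
w_e=\bar a_e-p,\qquad x_i=np+\sum_{j\ne i}w_{ij}.
\]

\begin{proposition}\label{Prop:function}
Up to an additive constant that does not depend on $G$,
\begin{equation}\label{fN}
f_N(G)=\sum_{i=1}^n\Big(D_i+\frac12-x_i\Big)^2-4\sum_{e\in G}w_e .
\end{equation}
\end{proposition}

\begin{proof}
The average degree of vertex $i$ in the sample is $x_i-p$. Since $a_e^2=a_e$, averaging \eqref{dF} gives, up to a constant,
\[
f_N(G)=\sum_i\big[D_i^2-2D_i(x_i-p)\big]+\sum_ea_e(2-4p-4w_e).
\]
Now substitute $2\sum_ea_e=\sum_iD_i$ and complete the square.
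\end{proof}

The same calculation applies to the population Fr\'echet function of any random graph with $\E[a_e]=p$ for all $e$, with $w_e=0$ and $x_i=np$. Under \eqref{condA} its Fr\'echet mean set is therefore $\cR$. For $G_{n,p}$ this is \cite[Theorem 1(ii)]{FTH}.

To decide when the sample means lie in $\cR$, define
\[
\eta=\max_e|w_e|,\qquad g_i=\min\{x_i-m,\ m+1-x_i\},
\]
and let $g_{(1)}\le g_{(2)}$ be the two smallest of $g_1,\dots,g_n$.

\begin{proposition}\label{Prop:criterion}
Assume \eqref{condA}.
\begin{itemize}
\item[(i)] If $g_{(1)}+g_{(2)}>8\eta$, the sample Fr\'echet means are exactly the maximizers of $\sum_{e\in R}w_e$ over $R\in\cR$.
\item[(ii)] If $g_{(1)}+g_{(2)}<-8\eta$, no sample Fr\'echet mean belongs to $\cR$.
\end{itemize}
\end{proposition}

\begin{proof}
If $D_i>D_j$, some vertex $l\notin\{i,j\}$ is adjacent to $i$ but not to $j$. Replacing $il$ by $jl$ changes two pairs and moves one unit of degree from $i$ to $j$. We call this a {\em transfer}.

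For (i), let $G\notin\cR$. Then $k=\sum_i|D_i-m|$ is even and at least $2$. We can lower $k$ by $2$ by changing at most three pairs. If $D_i>m>D_j$ for some $i,j$, we make a transfer. If all degrees are at least $m$, we delete an edge $il$ with $D_i>m$. Should $l$ now have degree $m-1$, we make a transfer to $l$ from a vertex whose degree still exceeds $m$. The remaining case follows by taking complements. Hence some $R\in\cR$ differs from $G$ in at most $3k/2$ pairs.

Next, move the degrees from $m$ to $D_1,\dots,D_n$ in $k$ unit steps. The first step at vertex $i$ raises the first sum in \eqref{fN} by at least $2g_i$, and each later step raises it by at least $2g_i+2$. Since $g_{(2)}\le1/2$ and $g_{(1)}>-g_{(2)}$, we have $2g_i+2\ge2g_{(2)}$. Therefore
\[
f_N(G)-f_N(R)\ge 2g_{(1)}+2(k-1)g_{(2)}-6\eta k\ge k\big(g_{(1)}+g_{(2)}-6\eta\big)>0 .
\]
So all minimizers lie in $\cR$, where the first sum in \eqref{fN} is constant.

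For (ii), let $R\in\cR$ and $i\ne j$. By changing at most four pairs we can alter $D_i$ and $D_j$ by one unit each, in any prescribed directions, and keep the other degrees. To lower both, delete an edge $il$ and, if $l\ne j$, make a transfer from $j$ to $l$. To raise both, do the same in the complement. To lower $D_i$ and raise $D_j$, replace an edge $li$ by a non-edge $ll'$ and, if $l'\ne j$, make a transfer from $l'$ to $j$. For a suitable choice of vertices and directions, $f_N$ changes by at most $2g_{(1)}+2g_{(2)}+16\eta<0$. Thus $R$ is not a minimizer.
\end{proof}

\section{Probability of reaching the Fr\'echet mean set}

In this section $G_1,\dots,G_N$ are independent copies of $G_{n,p}$. Each $x_i$ has mean $np$ and variance $s_N^2=(n-1)p(1-p)/N$. Set
\begin{equation}\label{lambda}
\lambda_{n,N}=n\overline\Phi\Big(\frac{\{np\}}{s_N}\Big)+n\overline\Phi\Big(\frac{1-\{np\}}{s_N}\Big),
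\qquad
\Pi(\lambda)=\int_\lambda^\infty\Big(y-\frac{\lambda^2}{y}\Big)e^{-y}\,{\rm d}y .
\end{equation}
The first two points $E_1<E_2$ of a unit Poisson process on $(0,\infty)$ have joint density $e^{-y}$ on $\{0<x<y\}$, so $\Pi(\lambda)=\PP(E_1E_2>\lambda^2)$. In particular, $\Pi$ decreases continuously from $\Pi(0)=1$ to $\Pi(\infty)=0$. Let $\Omega_+$ and $\Omega_-$ be the events that the hypotheses of Proposition \ref{Prop:criterion}(i) and (ii) hold, respectively.

\begin{proposition}\label{Prop:window}
Under \eqref{condA}, uniformly in $N\ge1$,
\[
\PP(\Omega_+)=\Pi(\lambda_{n,N})+o(1),\qquad \PP(\Omega_-)=1-\Pi(\lambda_{n,N})+o(1).
\]
\end{proposition}

\begin{proof}
It is enough to consider a sequence $N=N(n)$ with $\lambda_{n,N}\to\lambda\in[0,\infty]$, and we may pass to subsequences. Put $L=\sqrt{2\log n}$, $u_-=\{np\}/s_N$, $u_+=(1-\{np\})/s_N$ and
\[
h_n(z)=n\overline\Phi(u_-+\tau+z/L)+n\overline\Phi(u_++\tau+z/L),
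\]
where $\tau=\tau_n$ is chosen so that $h_n(0)=1$. The smaller of the numbers $u_\pm+\tau$ is asymptotic to $L$. We may assume that the larger one, divided by $L$, has a limit in $[1,\infty]$. If this limit exceeds $1$, the corresponding term of $h_n(z)$ tends to $0$. Moreover, $\overline\Phi(u+z/L)/\overline\Phi(u)\to e^{-z}$ whenever $u\sim L$. Hence $h_n(z)\to e^{-z}$ for every $z$. As $h_n$ is decreasing and $h_n(-L\tau)=\lambda_{n,N}$, it follows that $L\tau\to\log\lambda$.

Let $\xi_i=(x_i-np)/s_N$ and
\[
\zeta_i=-L\Big(\frac{g_i}{s_N}+\tau\Big)=L\max\{-\xi_i-u_--\tau,\ \xi_i-u_+-\tau\}.
\]
By Hoeffding's inequality, $\eta\le N^{-1/2}\log n$ outside an event of probability at most $n^2e^{-2\log^2n}$. Outside this event, $L\eta/s_N=O(n^{-1/2}\log^{3/2}n)$.

Fix $k$, and delete from $\xi_1,\dots,\xi_k$ the terms $w_{ij}$ with $i,j\le k$. This changes each of $\zeta_1,\dots,\zeta_k$ by at most $kL\eta/s_N$. What remains of the $\xi_i$ are independent centered and scaled ${\rm Bin}((n-k)N,p)$ variables of variance $1+O(1/n)$. By Cram\'er's moderate deviation theorem \cite[Chapter VIII]{Petrov}, both of their tails are $(1+o(1))\overline\Phi(u)$ uniformly for $0\le u\le2L$. By monotonicity they are $o(1/n)$ for $u>2L$. Consequently,
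\[
n^k\,\PP(\zeta_1>z_1,\dots,\zeta_k>z_k)\to e^{-z_1-\dots-z_k}.
\]
By the method of factorial moments, the points $\zeta_1,\dots,\zeta_n$ converge to a Poisson process of intensity $e^{-z}{\rm d}z$ on every half-line $(z_0,\infty)$. The two largest points thus converge in distribution to $-\log E_1$ and $-\log E_2$, and
\[
\frac{L}{s_N}\big(g_{(1)}+g_{(2)}\big)+2L\tau\ \xrightarrow{D}\ \log(E_1E_2).
\]
The limit has a continuous distribution, $L\tau\to\log\lambda$, and $L\eta/s_N\to0$ in probability. Both assertions follow.
\end{proof}

\begin{remark}
One might expect the Gumbel profile $e^{-\lambda}$, which is the limiting probability that every $x_i$ lies in $(m,m+1)$. The true profile is larger because the degree sum is even. A vertex that would gain from changing its degree by one must pay for a second vertex to change as well.
\end{remark}

\section{Asymptotic uniformity}

Proposition \ref{Prop:window} tells us when the sample mean lies in $\cR$. Our main results describe its distribution there.

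\begin{theorem}\label{Thm:ER}
Assume \eqref{condA}, and let $G_1,\dots,G_N$ be independent copies of $G_{n,p}$. With $\lambda_{n,N}$ and $\Pi$ as in \eqref{lambda},
\[
\sup_{N\ge1}\Big|\dTV(\widehat G_N,\U)-\big(1-\Pi(\lambda_{n,N})\big)\Big|\to0 .
\]
In particular, the following hold with $N^*=2p(1-p)n\log n/\langle np\rangle^2$.
\begin{itemize}
\item[(i)] If $\limsup N/N^*<1$, then $\dTV(\widehat G_N,\U)\to1$.
\item[(ii)] If $\liminf N/N^*>1$, then $\dTV(\widehat G_N,\U)\to0$.
\end{itemize}
\end{theorem}

A random graph is {\em exchangeable} if its law is invariant under permutations of $[n]$. We call it {\em nondegenerate} if
\[
\sigma_n^2:=\tfrac14\,\E\big[(a_{12}-a_{23}+a_{34}-a_{41})^2\big]>0 .
\]
Let $\nu_{n,m}$ be the law of the maximizer of $\sum_{e\in R}W_e$ over $R\in\cR$, where the $W_e$ are independent standard normal variables.

\begin{theorem}\label{Thm:exch}
Assume \eqref{condA}. Then $\dTV(\nu_{n,m},\U)\to0$. Moreover, if $G_1,\dots,G_N$ are independent copies of a nondegenerate exchangeable random graph with edge probability $p$, then
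\begin{equation}\label{exchbound}
\dTV(\widehat G_N,\nu_{n,m})\le n^2\exp\Big(-\frac{N\langle np\rangle^2}{2n^2}\Big)+6\Big(\frac{n^5(1+\log N)}{\sigma_n\sqrt N}\Big)^{2/3}.
\end{equation}
In particular, $\dTV(\widehat G_N,\U)\to0$ if $\sigma_n$ and $\langle np\rangle$ are bounded away from $0$ and $N\ge n^{11}$.
\end{theorem}

For fixed $n$, the bound \eqref{exchbound} identifies $\nu_{n,m}$ as the limit law of $\widehat G_N$ as $N\to\infty$, whatever the model. Both theorems are deduced from the following one.

\begin{theorem}\label{Thm:factor}
Let $nm$ be even and $\rho=m/(n-1)\in[\varepsilon,1-\varepsilon]$. Give the pairs in $\cE$ i.i.d.\ costs with quantile function $Q_n$, and suppose that for some real $A_n$ and $B_n>0$,
\begin{equation}\label{condQ}
\sup_{|x-\rho|\le5\sqrt{(\log n)/n}}\Big|\frac{Q_n(x)-A_n}{B_n}-x\Big|=o(n^{-1/2}). \tag{Q}
\end{equation}
Let $\widehat R$ be chosen uniformly among the graphs in $\cR$ of minimum total cost. Then $\dTV(\widehat R,\U)\to0$.
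\end{theorem}

By Taylor's formula, \eqref{condQ} holds for normal, uniform and exponential costs. The condition also permits atoms. This is essential for Theorem \ref{Thm:ER}, where the costs are binomial and their atoms can have mass of order $(n\log n)^{-1/2}$.

\begin{remark}
Convergence in total variation transfers every limit law from $\U$ to $\widehat G_N$. For example, suppose that $p\le1/2$ in Theorem \ref{Thm:ER}(ii), and let $\lambda_2$ be the second largest adjacency eigenvalue of $\widehat G_N$. Then
\[
n^{2/3}\Big(\frac{\lambda_2+m/n}{\sqrt{m(n-m)/n}}-2\Big)
\]
converges to the GOE Tracy-Widom law, because He \cite{He} proved this under $\U$. There is also a geometric consequence. The number $\nu_{n,m}(R)$ is the external angle of the polytope ${\rm conv}(\cR)$ at its vertex $R$. In the dense range, all but a vanishing fraction of these angles therefore equal $(1+o(1))/|\cR|$.
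\end{remark}

\begin{remark}
Theorem \ref{Thm:exch} covers graphs sampled from any fixed graphon $\mathcal W$ of density $p\in(0,1)$, with latent positions drawn afresh for each graph. Indeed, if $d$ is the degree function of $\mathcal W$, then
\[
\sigma_n^2=\iint\mathcal W(1-\mathcal W)+\iint\big(\mathcal W(x,y)-d(x)-d(y)+p\big)^2 .
\]
This is positive, since a nonconstant function of the form $d(x)+d(y)-p$ takes at least three essential values. We do not claim that the exponent $11$ is optimal. The cases $p\to0$, $p\to1$, $np\in\mathbb Z$ and $nm$ odd are not treated in this paper.
\end{remark}

\subsection{Proof of Theorem \ref{Thm:factor}}

A {\em pattern} is a pair $B=(H_1,H_0)$ of disjoint subsets of $\cE$. We write $H=H_1\cup H_0$, and call $B$ {\em $\gamma$-sparse} if $H$ has maximum degree at most $\gamma n$. Let $\U_B$ be the uniform law on $\{R\in\cR:R\cap H=H_1\}$. We shall approximate the law of $\widehat R$ by a mixture of such laws and apply the following result, which is proved in the next subsection.

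\begin{proposition}\label{Prop:plant}
Let $nm$ be even, $\rho\in[\varepsilon,1-\varepsilon]$ and $1/n\le\gamma=o(n^{-1/2})$. Let $B$ be a random $\gamma$-sparse pattern whose law is invariant under permutations of $[n]$, and suppose that
\begin{equation}\label{spread}
\PP(F\subseteq H)\le\gamma^{|F|}\qquad\text{for all }F\subseteq\cE .
\end{equation}
Then $\U_B$ is well defined for large $n$, and $\dTV(\E[\U_B],\U)\to0$.
\end{proposition}

Apart from symmetry, nothing is assumed about how $H$ is split into $H_1$ and $H_0$. For this reason we never need to analyze what the optimum does on $H$.

Throughout the proof we write
\[
v=\rho(1-\rho),\qquad \psi(u)=\frac{\rho e^u}{1-\rho+\rho e^u}=\rho+vu+O(u^2).
\]
All graphs in $\cR$ have the same number of edges, so an increasing affine change of the costs does not affect $\widehat R$. We may therefore take the costs to be $Q(V_e)$, where the $V_e$ are independent and uniform on $(0,1)$, the function $Q$ is nondecreasing, and
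\begin{equation}\label{Qdelta}
|Q(x)-x|\le\delta\quad\text{for }|x-\rho|\le5\sqrt{\frac{\log n}n},\qquad \frac1{\sqrt n\log n}\le\delta=o(n^{-1/2}).
\end{equation}
Put $\vartheta=1-n^{-1/10}$ and
\[
Y_i=\#\{j:V_{ij}\le\rho\}-m,\qquad t_{ij}=\rho-\frac{\vartheta(Y_i+Y_j)}n,\qquad Z_e=V_e-t_e .
\]
The number $t_e$ is an approximate threshold for including the pair $e$. The factor $\vartheta$ is inserted to simplify Lemma \ref{Lem:reveal}. Call a pair $e$ {\em borderline} if $|Z_e|\le\delta$. For $A,A'\subseteq[n]$, let $e(A,A')$ be the number of $(i,j)\in A\times A'$ such that $ij$ is borderline.

\begin{lemma}\label{Lem:event}
The event $\cA$ that the following three statements hold has probability $1-o(1)$.
\begin{itemize}
\item[(a)] $\max_i|Y_i|\le2\sqrt{n\log n}$.
\item[(b)] $\big|\#\{j:Z_{ij}\le z\}-m-(1-\vartheta)Y_i-nz\big|\le n^{1/3}$ for all $i$ and all $|z|\le n^{-1/2}$.
\item[(c)] $e(A,A')\le3\delta|A||A'|+12(|A|+|A'|)\log n$ for all $A,A'\subseteq[n]$.
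\end{itemize}
\end{lemma}

\begin{proof}
Statement (a) follows from Hoeffding's inequality. By Chebyshev's inequality we also have $|\sum_jY_j|\le n\log n$ with probability $1-o(1)$.

For (b), fix $i$ and put $Y_j'=Y_j-\one\{V_{ij}\le\rho\}$ for $j\ne i$. These variables are independent of $(V_{ij})_{j\ne i}$. Condition on them. By the previous paragraph, we need only consider values with $\max_j|Y_j'|\le3\sqrt{n\log n}$ and $|\sum_jY'_j|\le2n\log n$. For $|x|\le3\sqrt{(\log n)/n}$, the sum
\[
T(x)=\sum_{j\ne i}\Big(\one\{V_{ij}\le\rho-\vartheta Y_j'/n+x\}-\one\{V_{ij}\le\rho\}\Big)
\]
has independent bounded terms, mean $nx+O(\log n)$ and variance $O(\sqrt{n\log n})$. By Bernstein's inequality, $|T(x)-nx|\le n^{1/3}/2$ except with probability $\exp(-n^{1/7})$. Take a union bound over $i$ and over $x\in n^{-1}\mathbb Z$ in this range. The count in (b) lies between $m+Y_i+T(x_-)$ and $m+Y_i+T(x_+)$ for two such points $x_\pm$ within $2/n$ of $z-\vartheta Y_i/n$. This proves (b).

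For (c), fix nonempty $A,A'$ and let $k=|A|+|A'|$. There are at most $n^k$ possible values of $(Y_i)_{i\in A\cup A'}$. Fix one, and let $X$ be the count $e(A,A')$ computed with the corresponding deterministic thresholds. It is a sum of independent variables with values in $[0,2]$, and $\E[X]\le2\delta|A||A'|$. Hence $\E[e^{X/4}]\le\exp(\frac34\delta|A||A'|)$, and $X$ exceeds the bound in (c) with probability at most $n^{-3k}$. Summing over the values and over the sets gives $o(1)$.
\end{proof}

\begin{lemma}\label{Lem:local}
There is a constant $C_1$ such that, on $\cA$, every graph of minimum cost in $\cR$ contains all pairs with $Z_e<-C_1\delta$ and no pair with $Z_e>C_1\delta$.
\end{lemma}

\begin{proof}
Put $\Delta=\delta n$. Let $y_e$ equal $1$, $1/2$ or $0$ according as $Z_e<-\delta$, $|Z_e|\le\delta$ or $Z_e>\delta$. By (a), $(1-\vartheta)Y_i=o(\Delta)$. So by (b), each vertex lies in $(2+o(1))\Delta$ borderline pairs, and $\sum_jy_{ij}=m+o(\Delta)$.

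Let $R=(a_e)\in\cR$ have minimum cost. We build a digraph on $2n$ nodes $i^+,i^-$ $(i\in[n])$. Each pair $ij$ with $a_{ij}\ne y_{ij}$ gives two arcs of weight $|a_{ij}-y_{ij}|$. They are $i^+\to j^-$ and $j^+\to i^-$ if $ij\in R$, and $i^-\to j^+$ and $j^-\to i^+$ otherwise. At each node, the incoming and outgoing weights differ by $o(\Delta)$.

Consider a node set $S=\{i^+:i\in A\}\cup\{j^-:j\in A'\}$ with $1\le|S|\le n$. By (c) and $|A||A'|\le n|S|/4$, the number of borderline arcs with exactly one end in $S$ is
\[
(2+o(1))\Delta|S|-2e(A,A')\ge\big(\tfrac12+o(1)\big)\Delta|S| .
\]
Each has weight $1/2$, and the total weights entering and leaving $S$ differ by $o(\Delta|S|)$. As no weight exceeds $1$, at least $\Delta|S|/9$ arcs leave $S$, and at least $\Delta|S|/9$ arcs enter it.

A cycle in this digraph might use the same pair twice. To prevent this, keep just one of the two arcs of each pair, chosen by an independent fair coin. If $M$ arcs leave $S$, the number kept is a sum of independent indicators with total mean $M/2$. It is below $M/4$ with probability at most $e^{-M/16}$, and the same applies to entering arcs. Since $2\sum_{k\ge1}(2n)^ke^{-\Delta k/144}<1$, we can fix the choices so that every such $S$ is left by at least $\Delta|S|/36$ kept arcs and entered by at least that many. From now on we use only kept arcs.

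Fix a node, and let $S_k$ be the set of nodes that can be reached from it by a walk with at most $k$ borderline arcs. Every arc leaving $S_k$ is borderline and ends in $T=S_{k+1}\setminus S_k$. If $|S_k|\le n$, then (c) gives
\[
\Delta|S_k|/36\le3\delta|S_k||T|+12(|S_k|+|T|)\log n,
\]
so that $|T|\ge c\min\{n,n^{1/3}|S_k|\}$. Thus $|S_{k_0}|>n$ for a constant $k_0$. The same argument works with all arcs reversed. Hence any node is joined to any other by a directed path with at most $2k_0$ borderline arcs.

Let $C_1=4k_0+2$, and suppose that a pair $e$ violates the assertion. Its kept arc lies on a directed cycle with at most $2k_0$ borderline arcs. The pairs along this cycle are distinct, and they are alternately edges and non-edges of $R$. Flipping them gives another graph in $\cR$.

Since $\sum_{f\in R}t_f$ is constant on $\cR$, we may compute the change in cost with $Q(V_f)-t_f$ in place of $Q(V_f)$. By (a), \eqref{Qdelta} and the monotonicity of $Q$, flipping $e$ saves at least $(C_1-1)\delta$. Flipping a borderline pair costs at most $2\delta$, and flipping any other pair of the cycle costs at most $0$. The total cost strictly decreases, which is a contradiction.
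\end{proof}

We cannot simply reveal the pairs with $|Z_e|\le C_1\delta$, because the thresholds $t_e$ depend on the other pairs. We now replace $t_e$ by thresholds that can be computed from the revealed data alone.

Set $\gamma=2C_1\delta/\varepsilon$ and $\Lambda=vn(1-\vartheta)/\vartheta$. For $\beta\in\mathbb R^n$, let
\[
\ell_{ij}(\beta)=(1-\gamma)\psi(\beta_i+\beta_j),\qquad
h_{e}(\beta)=\frac1\gamma\int_0^\gamma\one\{V_e\le\ell_e(\beta)+u\}\,{\rm d}u,
\]
and consider the system
\begin{equation}\label{system}
\sum_{j\ne i}h_{ij}(\beta)+\Lambda\beta_i=m+n\gamma\Big(\frac12-\rho\Big),\qquad i\in[n].
\end{equation}
Each $h_{ij}$ is a continuous nondecreasing function of $\beta_i+\beta_j$. The left side of \eqref{system} is therefore the gradient of a strongly convex function, and there is a unique solution $\beta$. Using this solution, define
\begin{equation}\label{KH}
K=\{e:V_e<\ell_e(\beta)\},\qquad H=\{e:\ell_e(\beta)\le V_e\le\ell_e(\beta)+\gamma\}.
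\end{equation}
Let $\mathcal F$ be the $\sigma$-field generated by $H$, by $V_H=(V_e)_{e\in H}$ and by the degree sequence of $K$.

\begin{lemma}\label{Lem:reveal}
\begin{itemize}
\item[(i)] Given $\mathcal F$, the graph $K$ is uniform among the graphs that are disjoint from $H$ and have the given degrees.
\item[(ii)] On $\cA$, every graph $R$ of minimum cost in $\cR$ satisfies $K\subseteq R\subseteq K\cup H$, and $H$ has maximum degree at most $3\gamma n$.
\item[(iii)] $\PP(\{F\subseteq H\}\cap\cA)\le(14\gamma)^{|F|}$ for all $F\subseteq\cE$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix disjoint sets $H',K'\subseteq\cE$. In \eqref{system}, replace $h_e$ by $1$ for $e\in K'$ and by $0$ for $e\notin K'\cup H'$. The new system also has a unique solution $\beta'$, which is a function of $H'$, $V_{H'}$ and the degrees of $K'$ only.

We claim that $(K,H)=(K',H')$ if and only if \eqref{KH}, evaluated at $\beta'$, gives $(K',H')$. Indeed, in the first case $\beta$ solves the new system, and in the second case $\beta'$ solves \eqref{system}. Either way $\beta=\beta'$. So, given $V_{H'}$, the event $(K,H)=(K',H')$ has probability
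\[
\one\big\{0\le V_e-\ell_e(\beta')\le\gamma\ \text{ for all }e\in H'\big\}
\prod_{ij\notin H'}(1-\gamma)\big(1-\psi(\beta_i'+\beta_j')\big)
\prod_{ij\in K'}\frac{\rho\,e^{\beta_i'+\beta_j'}}{1-\rho}.
\]
As in the $\beta$-model \cite{CDS}, this depends on $K'$ only through its degrees.

(ii) Let $b_i=-\vartheta Y_i/(vn)$. On $\cA$ we have $\ell_e(b)=t_e-\gamma\rho+O(n^{-1}\log n)$, and $\Lambda b_i=-(1-\vartheta)Y_i$. Integrating (b) over $u$ shows that $b$ satisfies each equation of \eqref{system} up to an error $O(n^{1/3})$.

Choose $i$ with $|\beta_i-b_i|$ maximal, and suppose that $\beta_i\ge b_i$; the other case is symmetric. Then $\beta_i+\beta_j\ge b_i+b_j$, and so $h_{ij}(\beta)\ge h_{ij}(b)$, for all $j$. The $i$th equation gives $\Lambda(\beta_i-b_i)=O(n^{1/3})$. Therefore $\|\beta-b\|_\infty=O(n^{-17/30})=o(\delta)$, and
\[
\ell_e(\beta)=t_e-\gamma\rho+o(\delta)\qquad\text{uniformly in }e .
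\]
Both $\gamma\rho$ and $\gamma(1-\rho)$ are at least $2C_1\delta$. Thus $Z_e<-C_1\delta$ on $K$, $Z_e>C_1\delta$ outside $K\cup H$, and $|Z_e|\le\gamma$ on $H$. Now apply Lemma \ref{Lem:local} and (b).

(iii) By (ii), we may assume that $F$ has maximum degree at most $3\gamma n$. Define $t_e^F$ like $t_e$, but omit the pairs in $F$ from the counts $Y_i$. Then $|t_e^F-t_e|\le6\gamma$, and $t^F$ is independent of $(V_e)_{e\in F}$. On the event in question, $|V_e-t_e^F|\le7\gamma$ for every $e\in F$. This has probability at most $(14\gamma)^{|F|}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:factor}]
Call $H_1\subseteq H$ a {\em completion} if $K\cup H_1\in\cR$. The completions and their costs are determined by $\mathcal F$. On the event $\mathcal D\in\mathcal F$ that a completion exists, choose $H_1$ uniformly among the cheapest ones, using independent randomness, and let $B=(H_1,H\setminus H_1)$. By Lemma \ref{Lem:reveal}(i), the conditional law of $K\cup H_1$ given $\mathcal F$ and $H_1$ is $\U_B$.

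By Lemma \ref{Lem:reveal}(ii), we have $\cA\subseteq\mathcal D$, and we may take $\widehat R=K\cup H_1$ on $\cA$. Hence, uniformly in $\mathcal S\subseteq\cR$,
\[
\PP(\widehat R\in\mathcal S)=\E[\U_B(\mathcal S)\one_{\mathcal D}]+o(1)=\E[\U_B(\mathcal S)\mid\cA]+o(1).
\]
The construction commutes with permutations of $[n]$, and $\cA$ is invariant under them. By Lemma \ref{Lem:reveal}(ii) and (iii), the law of $B$ given $\cA$ satisfies the hypotheses of Proposition \ref{Prop:plant} with $28\gamma$ in place of $\gamma$. The right side is therefore $\U(\mathcal S)+o(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:plant}}

In this subsection $\gamma$ is any sequence with $1/n\le\gamma=o(n^{-1/2})$. We first represent $\U_B$ as a conditioned product measure. More general enumeration formulas are available in \cite{BH,IM}. We need only a ratio, and we derive it directly from the theorem of McKay and Wormald \cite{MW} that, in our range of $m$,
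\begin{equation}\label{MW}
|\cR|\sim\sqrt2\,e^{1/4}\big(\rho^\rho(1-\rho)^{1-\rho}\big)^{\binom n2}\binom{n-1}m^n .
\end{equation}

\begin{lemma}\label{Lem:count}
For every $2\gamma$-sparse pattern $B$ there is a unique vector $P=(P_e)_{e\in\cE}$ such that
\[
P=1\text{ on }H_1,\qquad P=0\text{ on }H_0,\qquad \sum_{j\ne i}P_{ij}=m\text{ for all }i,
\]
and $P_{ij}=\psi(\alpha_i+\alpha_j)$ outside $H$ for some $\alpha\in\mathbb R^n$. It satisfies $|P_e-\rho|\le C\gamma$ outside $H$. Let $\mu_B$ be the law of the graph with independent edges of probabilities $P_e$, and let $\mu_0$ be the law of $G_{n,\rho}$. Then, uniformly in $B$,
\[
\mu_B(\cR)=(1+o(1))\,e^{\kappa(B)}\mu_0(\cR),\qquad \kappa(B)=\frac{(1-\rho)^2|H_1|+\rho^2|H_0|}{vn}.
\]
\end{lemma}

\begin{proof}
Let $(T\alpha)_i=\sum_{j\ne i}(\alpha_i+\alpha_j)$. Then $T^{-1}=(n-2)^{-1}\big(I-\one\one^\top/(2n-2)\big)$, whose norm on $\ell^\infty$ is at most $2/n$. The degree equations have the form $vT\alpha+{\rm err}(\alpha)=0$, where ${\rm err}$ is continuous and
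\[
\|{\rm err}(\alpha)\|_\infty\le2\gamma n+Cn\|\alpha\|_\infty^2 .
\]
The map $\alpha\mapsto-(vT)^{-1}{\rm err}(\alpha)$ sends the cube $\|\alpha\|_\infty\le5\gamma/v$ into itself, so Brouwer's theorem gives a solution in this cube. Any two solutions satisfy
\[
\sum_{ij\notin H}(P_{ij}-P'_{ij})(\alpha_i+\alpha_j-\alpha_i'-\alpha_j')=0,
\]
and then $P=P'$ because $\psi$ is increasing. For later use, note that
\begin{equation}\label{rowP}
\sum_{j\ne i}|P_{ij}-\rho|\le C\gamma n\qquad\text{for all }i .
\end{equation}

Let $\varphi_x(t)=xe^{\mathrm i(1-x)t}+(1-x)e^{-\mathrm ixt}$. Under $\mu_B$, the vector $(D_i-m)_{i\in[n]}$ has characteristic function
\[
\Psi_B(\theta)=\prod_{ij\in\cE}\varphi_{P_{ij}}(\theta_i+\theta_j),
\]
and $(2\pi)^n\mu_B(\cR)$ is the integral of $\Psi_B$ over the torus $(\mathbb R/2\pi\mathbb Z)^n$. Since $\sum_i(D_i-m)$ is even, $\Psi_B$ is unchanged when $\pi$ is added to every coordinate. Write $\Psi_0$ for the function belonging to $\mu_0$. By \eqref{MW} and Stirling's formula, $\int\Psi_0$ is within a constant factor of
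\[
I_n=\Big(\frac{2\pi}{v(n-2)}\Big)^{n/2}.
\]
It therefore suffices to show that $\int|e^{-\kappa(B)}\Psi_B-\Psi_0|=o(I_n)$. We treat first the box $\mathcal B=[-r,r]^n$, where $r>0$ is a small constant, and then the region outside $\mathcal B$ and its translate by $(\pi,\dots,\pi)$.

\smallskip
{\em The box.} The function $\log\varphi_x(t)+x(1-x)t^2/2$ is smooth on $[0,1]\times[-1,1]$, and it vanishes at $t=0$ together with its first two $t$-derivatives. Its $x$-derivative is therefore $O(|t|^3)$. Its real part is even in $t$, and hence $O(t^4)$. Using \eqref{rowP} and $\sum_{ij}(\theta_i+\theta_j)^2\ge(n-2)\sum_i\theta_i^2$, we obtain on $\mathcal B$
\begin{align*}
|\Psi_0(\theta)|&\le\exp\Big(-\frac{v(n-2)}2\sum_i\theta_i^2+Cn\sum_i\theta_i^4\Big),\\
\frac{\Psi_B(\theta)}{\Psi_0(\theta)}&=\exp\Big(\frac12\theta^\top M\theta+O\Big(\gamma n\sum_i|\theta_i|^3\Big)\Big).
\end{align*}
Here $M$ is the symmetric matrix with $\theta^\top M\theta=\sum_{ij}\big(v-P_{ij}(1-P_{ij})\big)(\theta_i+\theta_j)^2$. Because $\sum_j(P_{ij}-\rho)=0$, we have $M_{ii}=\sum_j(P_{ij}-\rho)^2$. Consequently,
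\[
{\rm tr}\,M=2vn\kappa(B)+O(\gamma^2n^2),\qquad \|M\|_{\rm F}^2=O(\gamma^2n^3+\gamma n^2)=o(n^2).
\]

Now let the $\theta_i$ be independent centered normal variables of variance $1/(v(n-2))$, and put
\[
X=\tfrac12\theta^\top M\theta-\kappa(B),\qquad X'=\gamma n\sum_i|\theta_i|^3 .
\]
Since $\kappa(B)=O(\gamma n)$, we have $\E[X]=o(1)$. Diagonalizing $M$ then gives $\E[e^{uX}]\to1$ for each fixed real $u$. For small $r$ and fixed $u>0$, the inequality $e^x\le1+xe^x$, applied to each coordinate, gives
\[
\E\big[\one_{\mathcal B}\,e^{uX'}\big]\le\big(1+O(\gamma n^{-1/2})\big)^n\to1,\qquad
\E\big[\one_{\mathcal B}\,e^{2Cn\sum_i\theta_i^4}\big]\le\big(1+O(1/n)\big)^n=O(1).
\]
Thus $X$ and $X'$ tend to $0$ in probability and have bounded exponential moments on $\mathcal B$. By the Cauchy-Schwarz inequality,
\[
\int_{\mathcal B}\big|e^{-\kappa(B)}\Psi_B-\Psi_0\big|
\le CI_n\,\E\Big[\one_{\mathcal B}\big(e^{|X|+CX'}-1\big)^2\Big]^{1/2}=o(I_n).
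\]

\smallskip
{\em Outside the two boxes.} As $\kappa(B)\ge0$, it is enough to show that $|\Psi_B|$ has integral $o(I_n)$ there for every $B$, including the empty pattern. Let $\|t\|$ be the distance from $t$ to $2\pi\mathbb Z$. Call $ij$ {\em bad} if $\|\theta_i+\theta_j\|>r/10$. Each bad pair outside $H$ contributes a factor of at most $e^{-c}$ to $|\Psi_B|$. Since $|H|=o(n^{3/2})$, the points $\theta$ with at least $n^{7/4}$ bad pairs contribute at most $(2\pi)^ne^{-cn^{7/4}}=o(I_n)$.

At any other point, some vertex $i$ lies in at most $2n^{3/4}$ bad pairs, and there is a triangle $ijk$ with no bad pair. Then $\|2\theta_i\|\le3r/10$. Hence all but $2n^{3/4}$ coordinates are within $r/4$ of a common value, which is $0$ or $\pi$. By the invariance of $\Psi_B$, we may take this value to be $0$.

The set $J=\{i:\|\theta_i\|>r\}$ then satisfies $1\le|J|\le2n^{3/4}$. Each $i\in J$ forms a bad pair outside $H$ with at least $n/2$ vertices not in $J$. The pairs meeting $J$ thus contribute a factor of at most $e^{-cn|J|}$. By \eqref{rowP}, the remaining pairs contribute at most
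\[
\prod_{i\notin J}\exp\Big(-\frac{v(n-2-|J|)-C\gamma n}2\,\theta_i^2+Cn\theta_i^4\Big).
\]
The integral of this product over $[-r,r]^{n-|J|}$ is at most $I_nn^{C|J|}e^{C\gamma n}$. Summing over $J$ gives at most $I_n\sum_{k\ge1}n^{Ck}e^{C\gamma n-cnk}=o(I_n)$.
\end{proof}

Let $B$ now be the random pattern of Proposition \ref{Prop:plant}, with associated vector $P$. Define
\[
\chi_e=\frac{P_e-\rho}{\sqrt v},\qquad \phi(F)=\E\Big[\prod_{e\in F}\chi_e\Big]\quad(F\subseteq\cE).
\]
The array $\chi$ is exchangeable, by the uniqueness of $P$, and its row sums vanish.

\begin{lemma}\label{Lem:fourier}
We have $\sum_{F\subseteq\cE}\phi(F)^2=1+O(n\gamma^2)$.
\end{lemma}

\begin{proof}
Put $\tau=n\gamma^2=o(1)$. Since $|\chi_e|\le C(\one\{e\in H\}+\gamma)$, condition \eqref{spread} gives
\begin{equation}\label{crude}
\E|\chi_{e_1}\cdots\chi_{e_k}|\le C^k\gamma^{\#\{e_1,\dots,e_k\}}
\end{equation}
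for any pairs $e_1,\dots,e_k$, not necessarily distinct. This bound suffices for components of $F$ that contain a cycle. For tree components we gain more from the vanishing row sums.

Let $F$ have $k$ edges and $q$ non-isolated vertices. Suppose that $t$ of its components are trees, with $j_1,\dots,j_t\ge2$ vertices. We claim that
\begin{equation}\label{leaf}
\phi(F)^2\le(C\gamma^2)^k\prod_{s=1}^t\frac{q+(j_s-2)^2/\tau}{n}.
\end{equation}
If $q>n/2$, this follows from \eqref{crude} because $t\le k$. So assume that $q\le n/2$. Delete one leaf from each tree, and let $i_s$ be the neighbor of the leaf deleted from the $s$th tree. Let $F^\circ$ be the set of remaining edges and $S$ the set of $q-t$ remaining vertices. By exchangeability,
\[
(n/2)^t|\phi(F)|\le\bigg|\E\Big[\prod_{e\in F^\circ}\chi_e\sum_{\substack{y_1,\dots,y_t\notin S\\ \text{distinct}}}\ \prod_{s=1}^t\chi_{i_sy_s}\Big]\bigg| .
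\]

The indicator that the $y_s$ are distinct is the determinant
\[
\sum_\sigma{\rm sgn}(\sigma)\prod_{s=1}^t\one\{y_s=y_{\sigma(s)}\},
\]
where $\sigma$ runs over the permutations of $[t]$. Insert this identity. For each fixed point $s$ of $\sigma$, replace $\sum_{y_s\notin S}\chi_{i_sy_s}$ by the equal quantity $-\sum_{y_s\in S\setminus\{i_s\}}\chi_{i_sy_s}$. Each cycle of length at least two still has one free index outside $S$, with at most $n$ values.

We bound each resulting term by \eqref{crude}. This gives $(C\gamma)^k$, multiplied by $1/\gamma$ for each repetition of a pair. Since the $i_s$ are distinct, a repetition can occur in only two ways.
\begin{itemize}
\item A fixed point $s$ has $i_sy_s\in F^\circ$. There are at most $j_s-2$ such values of $y_s$.
\item Two fixed points $s,s'$ have $y_s=i_{s'}$ and $y_{s'}=i_s$. We count these as a cycle of length two, with weight $1/\gamma\le n$.
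\end{itemize}
Let $l(\sigma)$ be the number of cycles of $\sigma$ of length at least two. It follows that
\[
(n/2)^t|\phi(F)|\le(C\gamma)^k\sum_\sigma(2n)^{l(\sigma)}\prod_{s:\,\sigma(s)=s}\Big(q+\frac{j_s-2}\gamma\Big).
\]

A permutation is determined by the set of least elements of its cycles and the images of the other elements. So at most $\binom ulu^{u-l}$ permutations of $u$ points have $l$ cycles. The permutations that move exactly a given set of $u\le q$ points therefore satisfy
\[
\sum_\sigma(2n)^{l(\sigma)}\le\sum_{l\le u/2}\binom ulu^{u-l}(2n)^l\le(8qn)^{u/2}.
\]
Summing over the set of moved points gives
\[
(n/2)^t|\phi(F)|\le(C\gamma)^k\prod_{s=1}^t\Big(\sqrt{8qn}+q+\frac{j_s-2}\gamma\Big),
\]
which implies \eqref{leaf}.

Since $q^t\le t!\,e^q\le t!\,e^{2k}$, it follows from \eqref{leaf} that
\[
\phi(F)^2\le t!\,z^k\prod_{s=1}^t\frac{1+(j_s-2)^2/\tau}n,\qquad z=\frac{C\tau}n .
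\]
We sum this over $F$ one component at a time, using the factor $t!$ to order the trees. This yields $\sum_F\phi(F)^2\le e^{\Sigma_2}\sum_{t\ge0}\Sigma_1^t$. Here $\Sigma_1$ is the total weight of a single tree, and by Cayley's formula
\[
\Sigma_1=\sum_{j=2}^n\binom njj^{j-2}z^{j-1}\frac{1+(j-2)^2/\tau}n
\le\sum_{j\ge2}e^j(nz)^{j-1}\Big(1+\frac{(j-2)^2}\tau\Big)=O(\tau).
\]
The quantity $\Sigma_2$ is the sum of $z^{|F|}$ over connected graphs $F$ with a cycle. Such a graph consists of a spanning tree and at least one more edge, so
\[
\Sigma_2\le\sum_{j=3}^n\binom njj^{j-2}z^{j-1}\big((1+z)^{j^2}-1\big)\le\sum_{j\ge3}\big(enz\,e^{nz}\big)^j=O(\tau^3).
\]
As $\phi(\varnothing)=1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:plant}]
The measure $\mu_B$ gives equal mass to all $R\in\cR$ with $R\cap H=H_1$, and $\mu_B(\cR)>0$ by Lemma \ref{Lem:count}. Hence $\U_B=\mu_B(\,\cdot\mid\cR)$. Similarly $\U=\mu_0(\,\cdot\mid\cR)$.

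Let $B'$ be an independent copy of $B$, with arrays $P'$ and $\chi'$. We show that, uniformly in $B$ and $B'$,
\begin{equation}\label{pair}
\sum_{R\in\cR}\frac{\U_B(R)\U_{B'}(R)}{\U(R)}\le(1+o(1))\prod_{e\in\cE}(1+\chi_e\chi_e').
\end{equation}
Observe that
\[
1+\chi_e\chi'_e=\frac{P_eP'_e}\rho+\frac{(1-P_e)(1-P_e')}{1-\rho}.
\]
If the two patterns disagree on some pair, both sides of \eqref{pair} vanish. Otherwise $B''=(H_1\cup H_1',H_0\cup H_0')$ is a $2\gamma$-sparse pattern, and
\[
\frac{\mu_B(G)\mu_{B'}(G)}{\mu_0(G)}=\widetilde\mu(G)\prod_e(1+\chi_e\chi_e')
\]
for a product probability measure $\widetilde\mu$. This measure follows $B''$ on $H\cup H'$, and it has edge probabilities $\psi(\alpha_i+\alpha_i'+\alpha_j+\alpha_j')$ elsewhere.

On the common support of $\widetilde\mu$ and $\mu_{B''}$, the function $\log(\mu_{B''}/\widetilde\mu)$ is affine in the degrees. Under $\mu_{B''}$ every degree has mean $m$. So the value of this function at an $m$-regular graph equals its mean under $\mu_{B''}$, which is a relative entropy and hence nonnegative. Thus $\widetilde\mu(\cR)\le\mu_{B''}(\cR)$. By Lemma \ref{Lem:count}, the left side of \eqref{pair}, divided by $\prod_e(1+\chi_e\chi_e')$, is
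\[
\frac{\mu_0(\cR)\widetilde\mu(\cR)}{\mu_B(\cR)\mu_{B'}(\cR)}\le(1+o(1))\,e^{\kappa(B'')-\kappa(B)-\kappa(B')}\le1+o(1).
\]
This proves \eqref{pair}. Taking expectations and using Lemma \ref{Lem:fourier}, we get
\[
\sum_{R\in\cR}\frac{\E[\U_B(R)]^2}{\U(R)}\le(1+o(1))\sum_F\phi(F)^2=1+o(1).
\]
By the Cauchy-Schwarz inequality, the left side is at least $1+4\dTV(\E[\U_B],\U)^2$.
\end{proof}

\subsection{Proof of Theorems \ref{Thm:ER} and \ref{Thm:exch}}

Under \eqref{condA} we have $\rho\in[\varepsilon/2,1-\varepsilon/2]$, so Theorem \ref{Thm:factor} is available with $\varepsilon/2$ in place of $\varepsilon$.

\begin{proof}[Proof of Theorem \ref{Thm:ER}]
We may again assume that $N=N(n)$ and $\lambda_{n,N}\to\lambda\in[0,\infty]$. If $\lambda=\infty$, then $\PP(\widehat G_N\in\cR)\to0$ by Propositions \ref{Prop:criterion} and \ref{Prop:window}, and the distance tends to $1$.

If $\lambda<\infty$, then \eqref{lambda} forces $s_N\to0$, that is, $N/n\to\infty$. Give the pair $e$ the cost $-w_e\sqrt{N/(p(1-p))}$. By the Berry-Esseen theorem, the quantile function of this cost is $\Phi^{-1}(x)+O(N^{-1/2})$ on compact subsets of $(0,1)$. As $N^{-1/2}=o(n^{-1/2})$, condition \eqref{condQ} holds. By Theorem \ref{Thm:factor},
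\begin{align*}
1-\dTV(\widehat G_N,\U)&=\sum_{R\in\cR}\min\big\{\PP(\widehat G_N=R),\U(R)\big\}\\
&=\sum_{R\in\cR}\min\big\{\PP(\widehat G_N=R),\PP(\widehat R=R)\big\}+o(1).
\end{align*}
By Proposition \ref{Prop:criterion}, we may take $\widehat G_N=\widehat R$ on $\Omega_+$, while $\widehat G_N\notin\cR$ on $\Omega_-$. The last sum therefore lies between $\PP(\Omega_+)$ and $1-\PP(\Omega_-)$. Both tend to $\Pi(\lambda)$ by Proposition \ref{Prop:window}.

Finally, $\lambda_{n,N}$ is within a factor $2$ of $n\overline\Phi(\langle np\rangle/s_N)$, and $\langle np\rangle^2/s_N^2\sim2(N/N^*)\log n$. This gives (i) and (ii).
\end{proof}

For Theorem \ref{Thm:exch} we use a result of Zhai \cite[Theorem 1.1]{Zhai}. Let $X_1,\dots,X_N$ be i.i.d.\ centered vectors in $\mathbb R^d$ with $\|X_1\|\le b$ almost surely. Then $N^{-1/2}\sum_kX_k$ can be coupled with a centered Gaussian vector of the same covariance so that their distance has $L^2$ norm at most $5\sqrt d\,b(1+\log N)/\sqrt N$.

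\begin{proof}[Proof of Theorem \ref{Thm:exch}]
The first assertion is Theorem \ref{Thm:factor} for the costs $-W_e$.

We have $g_i\ge\langle np\rangle-n\eta$ for all $i$. So the hypothesis of Proposition \ref{Prop:criterion}(i) holds when $\eta<\langle np\rangle/(2n)$. By Hoeffding's inequality, the probability that this fails is at most the first term in \eqref{exchbound}. It remains to compare the maximizers for the weights $w$ and $W$.

Let $\mathcal Z\subset\mathbb R^{\cE}$ be the space of vectors with vanishing row sums, and let $\mathsf P$ be the orthogonal projection onto it. By exchangeability, ${\rm Cov}(a_e,a_f)$ depends only on $|e\cap f|$. It can thus be written as
\[
{\rm Cov}(a_e,a_f)=c_0+c_1|e\cap f|+c_2\one\{e=f\}
\]
with real coefficients $c_0,c_1,c_2$. The matrices given by the first two terms annihilate $\mathcal Z$, so ${\rm Var}(\sum_ey_ea_e)=c_2\|y\|^2$ for $y\in\mathcal Z$. Taking for $y$ a $4$-cycle with alternating signs shows that $c_2=\sigma_n^2$.

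The vector $\mathsf P(a-p\one)/\sigma_n$ therefore has the same covariance as $\mathsf PW$, and its norm is at most $n/\sigma_n$. By Zhai's theorem there is a coupling with
\[
\E\big\|\mathsf P\big(\sqrt N\,w/\sigma_n-W\big)\big\|^2\le\omega^2,\qquad \omega=\frac{5n^2(1+\log N)}{\sigma_n\sqrt N}.
\]
For $R,R'\in\cR$, the vector $R-R'$ lies in $\mathcal Z$ and has norm at most $n$. Let $u>0$. Except with probability $n^2\omega^2/u^2$, the difference between the weights of any two graphs in $\cR$ changes by at most $u$ when $W$ is replaced by $\sqrt Nw/\sigma_n$.

We finish with the isolation argument of \cite{MVV}. Suppose that the best and the second best graph for $W$ differ in weight by at most $u$, and let $e$ be a pair on which they disagree. Then the best weight of a graph containing $e$ and the best weight of a graph avoiding $e$ differ by at most $u$. For fixed $e$, given the other coordinates of $W$, this confines $W_e$ to an interval of length $2u$. By a union bound over $e$, the gap is at most $u$ with probability at most $n^2u$.

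Outside these two exceptional events, $w$ has a unique maximizer in $\cR$, and it coincides with the maximizer for $W$. With $u=\omega^{2/3}$, their total probability is at most $2n^2\omega^{2/3}$. This is at most the second term in \eqref{exchbound}. Under the conditions of the last assertion of the theorem, both terms of \eqref{exchbound} tend to $0$.
\end{proof}

\end{document}
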